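# Two Logarithms per Pass: Approval, Borda and Veto Winners in Vote Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to find an $\varepsilon$-winner in a long, arbitrarily ordered stream of votes on $m$ candidates, when the number of votes is known. For the approval and Borda rules, with a fixed number $p$ of passes, a sufficiently small fixed $\varepsilon$ and constant failure probability, the answer is $\Theta(m\log^{(2p)}m)$ bits. Here $\log^{(j)}$ is the $j$-fold logarithm. The same holds for veto when $\varepsilon$ is a small fixed multiple of $1/m$. For one pass we also determine the dependence on small $\varepsilon$ and on the failure probability. In particular, the $\varepsilon$-Minimum problem needs $\Omega(\varepsilon^{-1}\log\log\varepsilon^{-1})$ bits in one pass, which closes a gap left by Bhattacharyya, Dey and Woodruff. The lower bounds come from a direct sum argument for high-confidence approximate counting that tolerates constant additive error and multiple passes.

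## 1 Introduction

Many elections are decided by adding up scores. Every vote gives some points to each of the $m$ candidates, and the best total wins. When the votes arrive online, the obvious way to follow the election is to keep one counter per candidate.

Bhattacharyya and Dey [BD15] asked how much memory is needed if we accept an *$\varepsilon$-winner*, a candidate who would win after a change to at most an $\varepsilon$ fraction of the votes. For approval and Borda they sample about $\varepsilon^{-2}\log m$ votes and count the sample. For fixed $\varepsilon$ this takes $O(\log\log m)$ bits per candidate, while the known lower bounds give only a constant number. They asked whether more sophisticated algorithms can do better. The same gap reappeared in [BDW16] for the problem of finding an approximately least frequent item in a stream, which is the veto rule.

Two-party reductions cannot close this gap. If the stream is divided among $t$ parties, each can pass on the running average scores rounded to multiples of $\varepsilon/t$, using $O(m\log(t/\varepsilon))$ bits. A matching lower bound therefore has to examine the memory at $(\log m)^{\Omega(1)}$ different times.

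We prove such a bound, and so show that counting a sample is optimal. The method also determines the value of each additional pass over the votes.

### 1.1 Our Contributions

Write $\log^{(0)}x=x$ and $\log^{(j+1)}x=\max\{1,\log_2\log^{(j)}x\}$. Let $\mu=1$ for approval and Borda, and let $\mu=k/m$ for $k$-veto.

**Theorem 1.** *For every $p\ge1$ there is $c_p>0$ with the following property. Consider approval, Borda, or $k$-veto with $k\le m/2$. Let $m\ge1/c_p$, $0<\varepsilon\le c_p\mu$ and $0<\delta\le1/3$. Let the number of votes $n\ge m^2\varepsilon^{-2}\log(m/\delta)/c_p$ be known in advance. Then the space needed to find an $\varepsilon$-winner with probability $1-\delta$ is:*

1. *in one pass, $\Theta\big(m(\log\log\frac m\delta+\log\frac\mu\varepsilon)\big)$;*
2. *in $p$ passes, $\Omega_p(m\log^{(2p)}m)$ and $O_p\big(m(\log^{(2p)}m+\log^{(2)}\frac1\delta+\log\frac\mu\varepsilon)\big)$.*

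*In particular, it is $\Theta(m\log^{(2p)}m)$ when $p$, $\delta$ and $\varepsilon/\mu$ are fixed.*

The *$\varepsilon$-Minimum* problem [BDW16] asks for an item whose frequency in a stream of length $n$ is within $\varepsilon n$ of the smallest frequency.

**Corollary 2.** *Fix $p$, and require success probability $2/3$. In the worst case over universe sizes and known stream lengths, $\varepsilon$-Minimum takes $\Theta_p(\varepsilon^{-1}\log^{(2p)}\varepsilon^{-1})$ bits in $p$ passes, as $\varepsilon\to0$. For $p=1$, the lower bound also holds for estimating the smallest frequency to within $\varepsilon n$.*

| Problem | Earlier lower bound | Earlier upper bound | One pass | $p$ passes |
|---|---|---|---|---|
| Approval, Borda (small fixed $\varepsilon$) | $\Omega(m)$ | $O(m\log\log m)$ | $\Theta(m\log\log m)$ | $\Theta(m\log^{(2p)}m)$ |
| $\varepsilon$-Minimum | $\Omega(\frac1\varepsilon)$ | $O(\frac1\varepsilon\log\log\frac1\varepsilon)$ | $\Theta(\frac1\varepsilon\log\log\frac1\varepsilon)$ | $\Theta(\frac1\varepsilon\log^{(2p)}\frac1\varepsilon)$ |

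*Table 1: Space in bits for fixed $p$ and $\delta$. The earlier bounds are for one pass; see [BD15, BDW16]. Their additive $\log\log n$ is omitted (Section 2.2).*

The method also gives a result about counting itself. In a stream of vectors from $\{0,1\}^d$, the *density* of a coordinate is its fraction of ones.

**Theorem 3.** *For every $a\in(0,1/2)$ there is $c>0$ with the following property. Suppose a $p$-pass algorithm with $s$ bits reads $N$ vectors from $\{0,1\}^d$ and labels each coordinate high or low. Suppose that on every input:*

- *each coordinate of density at least $1-a$ is labelled high with probability at least $2/3$;*
- *each coordinate of density at most $a$ is labelled high with probability at most $\delta$, where $\delta=0$ is allowed.*

*If $L=\min\{N,\log\frac1\delta\}\ge1/c$, then $ps\ge c\,d\log L$.*

Thus telling 99% from 1% with high confidence costs $\Omega(\log L)$ bits per counter, even when many counters share the memory and a constant number of passes is allowed.

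### 1.2 Related Work

#### 1.2.1 Social Choice

Conitzer and Sandholm [CS05] studied the communication needed to find exact winners. Dey and Bhattacharyya [DB15] studied how many sampled votes predict a winner with a given margin. The streaming problem is due to [BD15]. Bhattacharyya, Dey and Woodruff [BDW16] settled it for plurality, and left doubly logarithmic gaps for $\varepsilon$-Minimum and for Borda scores.

#### 1.2.2 Streaming

Nelson and Yu [NY22] showed that a single approximate counter must pay $\log\log\frac1\delta$ bits for its confidence, up to the cost of exact counting. Two later papers are closest to Theorem 3.

Aden-Ali, Han, Nelson and Yu [AHNY24] showed that this cost does not amortize over many counters with relative error, in one pass and for most of the parameter range. Their proof also charges information to many time scales. To our knowledge it needs an error that shrinks with $\delta$, so it does not cover the constant additive error required here.

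Wang [Wan25] proved that deterministic one-pass algorithms need $\Omega(d\log(n/d))$ bits to estimate $d$ frequencies to within $n/(3(d-1))$. Writing each vector as $d$ items, with a dummy item for the zeros, Theorem 3 extends this bound to every confidence level and to several passes.

We borrow several ideas:

- The telescoping sum in Lemma 7 is the information measure of Braverman, Garg and Woodruff [BGW20], in the multi-pass form of [BGL+24].
- The potential in Lemma 8 is a soft version of the range of counts consistent with a memory state, used in [ABJ+22, Wan25].
- A density that performs a random walk down a tree of time intervals appears in lower bounds for prediction [QV19].
- Trade-offs with one logarithm per round are known for sparse disjointness [ST13] and for finding the most biased coin [AAAK17]. Our algorithm uses the elimination scheme of [EMM02, AAAK17].

### 1.3 Technical Overview

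**Upper Bounds.** A counter of $O(\log\log R)$ bits misjudges a candidate with probability about $1/R$. One pass with such counters leaves $m/R$ candidates, and the next pass can spend $R$ bits on each of them. This accounts for two logarithms per pass.

**Lower Bounds.** We organize time as a tree of depth $J$. At each node a random sign moves the local density by about $1/\sqrt J$, except in the node's last child. The proof has three parts.

- *Remembering signs is expensive.* A sign that is still visible at the end of its node has been remembered throughout the last child. These costs add over levels and coordinates. With $o(dJ)$ bits, almost all signs are forgotten.
- *Forgetting signs destroys confidence.* For each node we measure how many ones its boundary states certify. This quantity is almost a bounded submartingale along a random branch, so its squared increments sum to $O(1)$. It can follow the density only by correlating with the signs. If the signs are forgotten, almost nothing is certified at the root.
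- *Passes are removed one at a time.* We concatenate $p+1$ trees of rapidly decreasing size. After $q$ passes the algorithm cannot yet be confident that the winner is dense in tree $q$. This limits the memory that pass $q+1$ can devote to the winner in tree $q+1$, which comes earlier in the stream.

## 2 Preliminaries

### 2.1 Voting and Voting Rules

We describe a rule by the *loss* in $[0,1]$ that a vote assigns to a candidate.

- **Approval:** a vote is a set of candidates. Its members have loss $0$, and the others have loss $1$.
- **Positional scoring rules:** a vote is a ranking. For scores $\alpha_1\ge\dots\ge\alpha_m$ with $\alpha_1>\alpha_m$, position $j$ has loss $(\alpha_1-\alpha_j)/(\alpha_1-\alpha_m)$. For **Borda** this is $(j-1)/(m-1)$. For **$k$-veto** it is $1$ in the last $k$ positions and $0$ elsewhere.

Let $f_c$ be the average loss of candidate $c$. The winners are the candidates that minimize it.

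For a scoring rule, let $\Delta$ be the average loss of the last $\lceil m/2\rceil$ positions minus that of the first $\lfloor m/2\rfloor$. For approval, let $\Delta=1$. The rules in Theorem 1 satisfy $\Delta\ge\mu/2$ and $\min_cf_c\le\mu$.

### 2.2 Model of Input Data

A $p$-pass algorithm reads the same stream $p$ times in the same order and knows its length. It uses $s$ bits if it has at most $2^s$ states between consecutive elements. Its output is computed from its final state.

Our lower bounds also give the algorithm, free of charge, the current position, the pass number and an unlimited read-only random string. Our algorithms need only fresh, possibly biased, coins. The term $\log\log n$ in [BD15, BDW16] pays for sampling with fair coins or for not knowing $n$, so it does not arise here. Our lower bounds apply in those models too.

### 2.3 Communication Complexity

In *Augmented Indexing*, Alice holds $y\in\{0,1\}^L$. Bob holds $j$ and $y_1,\dots,y_{j-1}$, and must output $y_j$. A public-coin one-way protocol with error at most $1/3$ needs $\Omega(L)$ bits [MNSW98].

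We also use the *rectangle property*: if two players with independent inputs run a deterministic protocol, their inputs remain independent given any prefix of the transcript.

Information is measured in nats. For independent uniform signs $\xi_i$ and any random variable $V$, Pinsker's inequality and the chain rule give
$$\sum_i\mathbb E\big[\mathbb E[\xi_i\mid V]^2\big]\le2\,I\big((\xi_i)_i;V\big).\tag{1}$$

### 2.4 Chernoff Bound

If $X$ is a sum of independent Bernoulli variables and has mean $\nu$, then
$$\Pr[X\ge\nu+t]\le e^{-t^2/(2\nu+t)},\qquad\Pr[X\le\nu-t]\le e^{-t^2/(2\nu)}.$$
We also use Hoeffding's bound. The average of $h$ numbers drawn without replacement from a population in $[0,1]$ exceeds the population mean by $t$ with probability at most $e^{-2ht^2}$.

### 2.5 Problem Definition

**Definition** ([BD15])**.** A candidate is an *$\varepsilon$-winner* if some change to at most $\varepsilon n$ votes makes it a winner. *$(\varepsilon,\delta)$-Winner Determination* asks for an $\varepsilon$-winner with probability at least $1-\delta$.

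Changing one vote changes each total loss by at most $1$. Hence a candidate $c$ with $f_c>\min f+2\varepsilon$ is not an $\varepsilon$-winner.

## 3 Upper Bounds

We first check that a nearly minimal loss is enough.

**Lemma 4.** *Let $\varepsilon\le1/8$ and $\varepsilon n\ge50\ln m$. Under approval, $k$-veto or Borda, every candidate $x$ with $f_x\le\min f+\varepsilon/10$ is an $\varepsilon$-winner.*

*Proof.* Under approval and $k$-veto, the total loss of $x$ exceeds the minimum by an integer that is at most $\varepsilon n$. Take that many votes in which $x$ has loss $1$, and approve $x$ or move it to the top. No other loss decreases.

For Borda let $h=\lfloor\varepsilon n\rfloor\ge0.8\varepsilon n$. If $f_x\ge1/8$, move $x$ to the top of the $h$ votes in which it does worst. Its total loss falls by at least $h/8\ge\varepsilon n/10$, and no other loss falls.

If $f_x<1/8$, call a candidate $y\ne x$ a *rival* when $f_y<1/4$. With $R$ rivals, the average loss of $x$ and the rivals is at least $R/(2(m-1))$. So $R<(m-1)/2$, and each of the last $R$ positions has loss above $1/2$.

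In $h$ random votes, move $x$ to the top and the rivals to the bottom. Since $me^{-h/32}<1$, for some choice of votes every rival had average loss at most $3/8$ in them. Each rival's total loss then rises by at least $h/8\ge\varepsilon n/10$. Every remaining candidate keeps average loss at least $1/4-\varepsilon>f_x$. So $x$ wins. ∎

**Theorem 5.** *Suppose losses lie in $[0,1]$, $\min f\le\mu\le1$ and $0<\varepsilon\le\mu$. A $p$-pass algorithm finds a candidate $c$ with $f_c\le\min f+\varepsilon$, with probability $1-\delta$, using $O_p\big(m(\log^{(2p)}m+\log^{(2)}\frac1\delta+\log\frac{2\mu}\varepsilon)\big)$ bits.*

*Proof.* Put $m_0=m$ and $m_q=\lceil m/\log^{(2(p-q))}m\rceil$ for $1\le q\le p$, so that $m_p=1$. Pass $q$ reduces $m_{q-1}$ survivors to $m_q$. Set
$$\varepsilon'=\frac\varepsilon p,\qquad\varphi=\frac{\delta m_q}{2p\,m_{q-1}},\qquad\Lambda=\Big\lceil\frac{24\mu}{\varepsilon'^2}\ln\frac1\varphi\Big\rceil.$$
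For each vote and each survivor $c$, perform $\Lambda$ independent trials. Each succeeds with probability $1/n$ times the loss of $c$ in that vote. Count the successes of $c$, stopping the counter at $\lceil3\Lambda\mu\rceil$. At the end of the pass, keep the $m_q$ survivors with the smallest counters.

Let $f^*$ be the least average loss of a survivor before the pass. Inductively $f^*\le\min f+(q-1)\varepsilon'\le2\mu$. Call a survivor *bad* if its average loss exceeds $f^*+\varepsilon'$. Put $t=\Lambda(f^*+\varepsilon'/2)$, which is below the cap.

By the Chernoff bound, the best survivor's counter exceeds $t$ with probability at most $\varphi$. Each bad counter is at most $t$ with probability at most $\varphi$. By Markov's inequality, $m_q$ or more bad counters are at most $t$ with probability at most $\delta/(2p)$. If neither of these two failures occurs, some kept candidate is not bad. A union bound over the passes proves correctness.

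The set of survivors takes $m$ bits. A counter in pass $q$ takes $O_p(\log^{(2(p-q+1))}m+\log^{(2)}\frac1\delta+\log\frac{2\mu}\varepsilon)$ bits. Multiplied by $m_{q-1}$, the first term is $m\log^{(2p)}m$ for $q=1$ and $O(m)$ for $q\ge2$. ∎

Lemma 4, and Theorem 5 with accuracy $\varepsilon/10$, give the upper bounds in Theorem 1.

## 4 Lower Bounds

We first prove lower bounds for streams of binary vectors, and then reduce those problems to elections.

### 4.1 Counting Problems

#### 4.1.1 The hard distribution

Fix $\eta\in(0,1)$, $K\ge1$, and integers $B\ge4$ and $J\ge4K^2$. Put $\beta=K/\sqrt J$ and $T=B^J$. Take the complete $B$-ary tree of depth $J$, and write $|P|$ for the number of leaves below a node $P$.

Every internal node $P$ gets an independent uniform sign $\xi(P)$. Every node gets a *rate* $r(P)\in(0,1)$:

- the root has rate $1-\eta$;
- if $P$ has rate $r$, its first $B-1$ children have rate $r+\beta\xi(P)r(1-r)$;
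- the last child of $P$ keeps the rate $r$.

Given the signs, each leaf independently gets a bit that equals $1$ with probability equal to its rate. The bits, read from left to right, form a *tree string*. Its expected fraction of zeros is $\eta$.

A *segment* is a sequence of $T$ vectors from $\{0,1\}^d$, one per leaf. Some coordinates are *live* and contain independent tree strings. The others contain fixed strings. Each vector may be repeated a fixed number of times in place. The segment lies inside a stream whose remainder, the *environment*, is independent of it.

Fix a deterministic algorithm with $s$ bits, and consider its first $q\ge0$ passes. For a node $P$ we use the following terms.

- The *trace* $\tau(P)$ lists the states on entering and on leaving the interval of $P$ in each of these passes.
- $G(P)$ consists of $\tau(P)$ and the rates at $P$ of all live coordinates.
- The *inside* of $P$ consists of all signs and bits in its subtree, including the signs at $P$.
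- The *outside* of $P$ consists of all other signs and bits, together with the environment.

**Lemma 6.** *Given the outside of $P$ and $\tau(P)$, the law of the inside of $P$ depends only on $G(P)$, and not on the distribution of the environment. Given the outside of $P$, the signs at $P$ and the traces of its children $Q$, the insides of the children are independent, each with its law given $G(Q)$.*

*Proof.* Given the outside, the prior law of the inside depends only on the rates at $P$. The event $\tau(P)=\tau$ is the intersection of two events. The first says that the inside carries each entry state of $\tau$ to the corresponding exit state. The second says that the outside carries the initial state to the first entry state, and each exit state to the next entry state. So the conditional law is the prior restricted to the first event. The same factorization, with one event for each child, proves the second claim. ∎

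For a live coordinate $i$ define
$$b_i(P)=\mathbb E[\xi_i(P)\mid G(P)],\qquad C_i=\frac1J\sum_{j=0}^{J-1}B^{-j}\sum_{P\text{ at depth }j}b_i(P)^2\in[0,1].$$
Thus $C_i$ measures how much the traces reveal about the signs of coordinate $i$. If $q=0$, then $C_i=0$.

#### 4.1.2 Small memory reveals few signs

**Lemma 7.** $\sum_{i\text{ live}}\mathbb EC_i\le2Bqs/J$.

*Proof.* Fix a leaf $t$, and let $P_0,\dots,P_J=t$ be its path from the root. Call $P_j$ *marked* if $P_{j+1}$ is its last child. Let $\Xi$ consist of the signs at the unmarked internal nodes of the path. It determines all rates on the path.

Condition on $\Xi$. For $j<J$, let the piece $X_j$ consist of the insides of the children of $P_j$ to the left of $P_{j+1}$, together with the signs at $P_j$ if $P_j$ is marked. Let $X_J$ consist of the leaf $t$, everything to its right, and the environment. These pieces are independent, because the signs at a marked node affect only children to the left of the path.

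Let $M_j^\ell$ be the state on entering $P_j$ in pass $\ell$. The list
$$M_j^1,M_J^1,M_j^2,M_J^2,\dots,M_j^q,M_J^q$$
is the transcript $\Pi_j$ of a protocol between a player holding $X_j,\dots,X_{J-1}$ and a player holding the other pieces. Let $F_j^\ell$ be its prefix ending with $M_j^\ell$. By the rectangle property, the second player's messages add no information about $X_j$. Hence
$$I(X_j;\Pi_j)=\sum_{\ell\le q}\Big(H(M_J^\ell\mid F_j^\ell)-H(M_J^\ell\mid F_j^\ell,X_j)\Big).$$

We claim that the last entropy equals $H(M_J^\ell\mid F_{j+1}^\ell)$. The pair $(F_j^\ell,X_j)$ determines $F_{j+1}^\ell$. Given $F_{j+1}^\ell$, the state $M_J^\ell$ is a function of $X_{j+1},\dots,X_{J-1}$, while $(F_j^\ell,X_j)$ is a function of the other pieces. The rectangle property makes them independent, which proves the claim.

The sum over $j$ therefore telescopes:
$$\sum_{j<J}I(X_j;\Pi_j)\le\sum_{\ell\le q}H(M_J^\ell)\le qs.$$

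The trace $\tau(P_j)$ is a function of $\Pi_j$ and $X_J$, and $X_J$ is independent of $X_j$ given $\Pi_j$. So $I(X_j;\tau(P_j))\le I(X_j;\Pi_j)$. When $P_j$ is marked, its signs belong to $X_j$ and are still independent and uniform given $\Xi$. Also, $G(P_j)$ is a function of $(\Xi,\tau(P_j))$. Applying (1), averaging over $\Xi$ and using Jensen's inequality, we get
$$\sum_{P_j\text{ marked}}\ \sum_{i\text{ live}}\mathbb E\,b_i(P_j)^2\le2qs.$$
Now average over $t$. A node at depth $j$ is a marked ancestor of a $B^{-j-1}$ fraction of the leaves, and the lemma follows. ∎

#### 4.1.3 Forgotten signs prevent confidence

Fix $\theta\in(0,1)$. Call a coordinate *light* in the segment if its string has at most $\theta T$ ones. Let
$$\pi_i=\Pr[\,i\text{ is light}\mid G(\mathrm{root})\,].$$

**Lemma 8.** *For all $\eta,\theta,\gamma\in(0,1)$ there are $K$, a power of two $B$, an integer $J^*$ and $A\ge1$ such that the following holds. For every $J\ge J^*$, every algorithm, every $q$ and every live coordinate $i$,*
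$$\Pr[\pi_i<e^{-T}]\le\gamma+A\,\mathbb EC_i .$$

*Proof.* We drop the subscript $i$. Let $c(P)$ be the number of ones below $P$, and define
$$Y(P)=-\frac1{|P|}\ln\mathbb E\big[e^{-c(P)}\mid G(P)\big]\in[0,1].$$
This is a soft minimum of the densities consistent with $G(P)$. For an internal node let
$$z(P)=\frac1B\sum_{Q\text{ child of }P}Y(Q)-Y(P).$$
Let $P_0,\dots,P_J$ be a uniform root-to-leaf path, independent of everything else. Write $Y_j,z_j,r_j,\xi_j,b_j$ for the values at $P_j$, and put $Y_{-1}=0$. Averaging $Y_{j+1}-Y_j$ over the choice of $P_{j+1}$ gives $z_j$.

*Step 1: $Y$ has small total drift and bounded quadratic variation.* Under the conditioning in the second part of Lemma 6, the expectation of $e^{-c(P)}$ is
$$\prod_Qe^{-|Q|Y(Q)}=e^{-|P|(Y(P)+z(P))}.$$
Taking the expectation given $G(P)$ shows that $\mathbb E[e^{-|P|z(P)}\mid G(P)]=1$.

Write $z^-=\max\{0,-z\}$. Since $|P|z(P)^-\le e^{-|P|z(P)}$, we have $\mathbb Ez(P)^-\le1/|P|$. Also $\sum_j\mathbb Ez_j=\mathbb EY_J-\mathbb EY_0\le1$. Therefore
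$$\sum_{j<J}\mathbb Ez_j^-\le\frac2B,\qquad\sum_{j<J}\mathbb E|z_j|\le1+\frac4B\le2.\tag{2}$$

Let $w_j=\|Y_j-Y_{j-1}\|_2$. Then $w_0\le1$ and
$$w_{j+1}^2=\mathbb EY_{j+1}^2-\mathbb EY_j^2-2\,\mathbb E[Y_jz_j]\le\mathbb EY_{j+1}^2-\mathbb EY_j^2+2\,\mathbb Ez_j^- .$$
Summing gives
$$\sum_{j=0}^Jw_j^2\le3.\tag{3}$$

*Step 2: comparing $Y$ with the rate.* Let $a_j=\beta r_j(1-r_j)\le\beta$, and let $\chi_j$ be the indicator that $P_{j+1}$ is a last child. Then $r_{j+1}=r_j+a_j\xi_j(1-\chi_j)$. Hence
$$\mathbb E[(1-r_{j+1})Y_{j+1}]-\mathbb E[(1-r_j)Y_j]=\mathbb E[(1-r_j)z_j]-R_j,$$
where $R_j=\mathbb E[a_j\xi_j(1-\chi_j)Y_{j+1}]$. Summing and using (2),
$$\eta\,\mathbb EY_0\le\mathbb E[(1-r_J)Y_J]+\frac2B+\sum_{j<J}|R_j|.\tag{4}$$

*Step 3: bounding $R_j$.* We have
$$R_j=\Big(1-\frac1B\Big)\mathbb E[a_j\xi_jY_j]+\mathbb E[a_j\xi_jz_j]-\mathbb E[a_j\xi_j\chi_j(Y_{j+1}-Y_j)].$$
The second term has absolute value at most $\beta\,\mathbb E|z_j|$. By Cauchy–Schwarz, the third has absolute value at most $\beta B^{-1/2}w_{j+1}$. In the first term, expand $Y_j=\sum_{l=0}^j(Y_l-Y_{l-1})$.

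- Let $l<j$. The increment $Y_l-Y_{l-1}$ does not depend on the path below $P_l$. We may therefore replace $a_j\xi_j$ by its average over the $B^{j-l}$ descendants of $P_l$ at depth $j$. Given the signs above depth $j$, this is an average of independent centered variables bounded by $\beta$. Its $L^2$ norm is at most $\beta B^{-(j-l)/2}$. The contribution has absolute value at most $\beta B^{-(j-l)/2}w_l$.
- Let $l=j$. The outside of $P_j$ and $\tau(P_j)$ determine $a_j$, $G(P_j)$ and, when $j\ge1$, $G(P_{j-1})$. So they determine $Y_j-Y_{j-1}$. By Lemma 6 we may replace $\xi_j$ by $b_j$. The contribution has absolute value at most $\beta\|b_j\|_2w_j$.

Now $\sum_j\|b_j\|_2^2=J\,\mathbb EC$ and $\sum_{h\ge1}B^{-h/2}\le2B^{-1/2}$. By (3), any $J$ of the $w_j$ sum to at most $\sqrt{3J}$. Thus
$$\sum_{j<J}|R_j|\le\beta\Big(\sqrt{3J\,\mathbb EC}+3\sqrt{3J/B}+2\Big)\le K\Big(2\sqrt{\mathbb EC}+\frac6{\sqrt B}+\frac2{\sqrt J}\Big).\tag{5}$$

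*Step 4: the leaves.* Let $x$ be the bit at $P_J$. Jensen's inequality gives $Y_J\le\mathbb E[x\mid G(P_J)]$. Since $r_J$ is part of $G(P_J)$,
$$\mathbb E[(1-r_J)Y_J]\le\mathbb E[(1-r_J)x]=\mathbb E[r_J(1-r_J)]\le\mathbb E\sqrt{r_J(1-r_J)}.$$
A step to a child other than the last multiplies $r(1-r)$ by $uv$, where $u=1+\beta\xi(1-r)$ and $v=1-\beta\xi r$. Here $|u-v|=\beta$ and $u+v\le3$, so
$$\sqrt{uv}=\frac{u+v}2-\frac{(u-v)^2}{2(\sqrt u+\sqrt v)^2}\le\frac{u+v}2-\frac{\beta^2}{12}.$$
The mean of $(u+v)/2$ is $1$, and such a step has probability at least $3/4$. Consequently
$$\mathbb E[(1-r_J)Y_J]\le(1-\beta^2/16)^J\le e^{-K^2/16}.\tag{6}$$

*Step 5: conclusion.* If $\pi<e^{-T}$, then $\mathbb E[e^{-c(P_0)}\mid G(P_0)]\le2e^{-\theta T}$. This gives $Y_0\ge\theta/2$ once $T\ge2/\theta$. By Markov's inequality and (4)–(6),
$$\Pr[\pi<e^{-T}]\le\frac2{\theta\eta}\Big(e^{-K^2/16}+\frac2B+\frac{6K}{\sqrt B}+\frac{2K}{\sqrt J}+2K\sqrt{\mathbb EC}\Big).$$
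Choose $K$, then $B$, then $J^*$, so that the terms not involving $C$ contribute at most $3\gamma/4$. With $A=(4K/(\theta\eta))^2/\gamma$, the remaining term is at most $\gamma/4+A\,\mathbb EC$. ∎

*Proof of Theorem 3.* Apply Lemma 8 with $\eta=a/20$, $\theta=a/2$ and $\gamma=1/10$. Take the largest $J$ with $T=B^J\le\min\{aN/2,\frac12\ln\frac1\delta\}$. For large $L$ we have $J\ge J^*$ and $J=\Omega(\log L)$.

Use one segment in which every coordinate is live. Repeat each vector $\lfloor N/T\rfloor$ times, and pad with zero vectors. We apply Lemmas 7 and 8 with $q=p$ for each value of the random string, and then average.

By Markov's inequality, coordinate $i$ has density at least $1-a$ with probability at least $0.9$. It is therefore labelled high with probability at least $0.6$. A light coordinate has density at most $a$, and the label is determined by the root's trace. Hence
$$e^{-2T}\ge\delta\ge\Pr[i\text{ is light and labelled high}]=\mathbb E[\pi_i\mathbf 1_{\text{high}}]\ge e^{-T}(0.5-A\,\mathbb EC_i).$$
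So $\mathbb EC_i\ge1/(4A)$ for every $i$. Lemma 7 now gives $ps\ge dJ/(8AB)$. ∎

#### 4.1.4 Finding one dense coordinate

An algorithm that only names a winner need not classify every coordinate with high confidence. The next theorem shows that it must still pay for confidence.

**Theorem 9.** *Fix $p$ and put $g=1/(10(p+1))$. Let $d$ be sufficiently large in terms of $p$, let $\delta\in(0,1]$, and let $N=(p+1)2^w$ for an integer $w$ with $2^w\ge\ln(d/\delta)$. Suppose a $p$-pass algorithm with $s$ bits reads $N$ vectors from $\{0,1\}^d$ and outputs a coordinate or $\bot$, with these guarantees:*

*(a) If coordinate $i$ has density at least $1-g$ and all others have density at most $1-5g$, it outputs $i$ with probability at least $2/3$.*

*(b) If all coordinates have density at most $1-5g$, it outputs $\bot$ with probability at least $1-\delta$.*

*Then $s=\Omega_p(d\log^{(2p)}(d/\delta))$.*

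For $\delta=1$, condition (b) is empty.

*Proof.* **Parameters.** Put $\eta=g/10$, $\theta=1/2$ and $\kappa=\max\{1,s/d\}$. Set $\gamma_p=1/10$. For $q=p,p-1,\dots,0$, obtain $K_q,B_q,J_q^*,A_q$ from Lemma 8 with $\gamma=\gamma_q/3$, and set $\gamma_{q-1}=\gamma_q/(3A_q)$. All these constants depend only on $p$.

For a sufficiently large constant $D=D(p)$, define
$$J_0=J_0^*,\qquad J_q=\lceil D\kappa e^{T_{q-1}}\rceil\quad(q\ge1),\qquad T_q=B_q^{J_q}.$$
The $T_q$ are increasing powers of two. We have $\kappa\le T_1\le\exp(O_p(\kappa))$, and $T_q\le\exp\exp(O_p(T_{q-1}))$ for $q\ge2$. Hence $\log^{(2p-1)}T_p=O_p(\kappa)$.

It suffices to prove
$$T_p\ge\ln(d/\delta)-\ln(2p+2).\tag{7}$$
Indeed, (7) gives $\kappa=\Omega_p(\log^{(2p)}(d/\delta))$. For large $d$ this forces $\kappa>1$, so $\kappa=s/d$. If $T_p>2^w$, then (7) is immediate, so assume $T_p\le2^w$.

**Inputs.** The stream consists of segments $p,p-1,\dots,0$, in this order. Segment $q$ has parameters $\eta,K_q,B_q,J_q$, and each of its vectors is repeated $2^w/T_q$ times.

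Under the distribution $\mathcal N$, each coordinate $l$ independently chooses a uniform $\sigma_l\in\{0,\dots,p\}$. In segment $\sigma_l$ it receives a tree string $y_l$ conditioned on being light. In the other segments it receives independent tree strings. Every density is then at most $1-1/(2(p+1))=1-5g$.

The distribution $\mathcal P_i$ is the same, except that coordinate $i$ receives unconditioned tree strings in all segments. Its density is at least $1-g$ with probability at least $0.9$. By (a) and (b),
$$\Pr_{\mathcal P_i}[\text{output }i]\ge0.6,\qquad\sum_i\Pr_{\mathcal N}[\text{output }i]\le\delta.\tag{8}$$

Condition on the random string and on the pairs $(\sigma_l,y_l)$, omitting $l=i$ under $\mathcal P_i$. The segments are then independent and have the form of Section 4.1.1. Define $C_{i,q}$ and $\pi_{i,q}$ for segment $q$ using **the first $q$ passes**. Expectations below also average over this conditioning.

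**Change of measure.** Let $F\ge0$ be determined by the following data:

- the random string and the pairs $(\sigma_l,y_l)$ with $l\ne i$;
- the signs and bits outside segment $q$;
- the $q$-pass trace of the root of segment $q$.

Conditioning $\mathcal P_i$ on $i$ being light in segment $q$ gives $\mathcal N$ conditioned on $\sigma_i=q$. Together with Lemma 6, this yields
$$\mathbb E_{\mathcal P_i}[F\pi_{i,q}]=\mathbb E_{\mathcal P_i}[F\,\mathbf 1_{i\text{ light in }q}]\le\mathbb E_{\mathcal N}[F\mid\sigma_i=q]=(p+1)\,\mathbb E_{\mathcal N}[F\,\mathbf 1_{\sigma_i=q}].\tag{9}$$

**Induction over the passes.** We claim that for $q=0,\dots,p$,
$$\frac1d\sum_i\Pr_{\mathcal P_i}[\pi_{i,q}<e^{-T_q}]\le\gamma_q.\tag{10}$$
For $q=0$ this follows from Lemma 8, since $C_{i,0}=0$.

Let $q\ge1$. The first $q-1$ passes can be replayed outside segment $q-1$ from the data outside it and its $(q-1)$-pass trace. Pass $q$ finishes segment $q$ before it enters segment $q-1$. So these data determine all traces used in $C_{i,q}$, and (9) applies to segment $q-1$ with $F=C_{i,q}$.

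Under $\mathcal P_i$, and under $\mathcal N$ with $\sigma_i=q-1$, segment $q$ has the same live coordinates and the same fixed strings. By Lemma 6, $C_{i,q}$ is therefore the same function of the rates and traces in both cases. Sum (9) over $i$ and apply Lemma 7 under $\mathcal N$:
$$\frac1d\sum_i\mathbb E_{\mathcal P_i}[C_{i,q}\,\pi_{i,q-1}]\le(p+1)\frac{2B_qp\kappa}{J_q}.$$
Since $C_{i,q}\le1$, the induction hypothesis gives
$$\frac1d\sum_i\mathbb E_{\mathcal P_i}C_{i,q}\le\gamma_{q-1}+e^{T_{q-1}}(p+1)\frac{2B_qp\kappa}{J_q}\le\frac{2\gamma_q}{3A_q},$$
provided $D$ is large enough. Lemma 8 then bounds the left side of (10) by $\gamma_q/3+2\gamma_q/3$, as claimed.

**The output.** Apply (9) with $q=p$ and $F=\mathbf 1_{\text{output }i}$. Averaging over $i$ and using (8) and (10),
$$e^{-T_p}(0.6-0.1)\le(p+1)\frac\delta d.$$
This is (7). ∎

### 4.2 Reductions

Put $h=\lfloor m/2\rfloor$. In the problem $\mathrm{Best}(N,g)$, where $0<g\le1/2$, the input is a stream of $N$ vectors from $\{0,1\}^h$. One coordinate is promised to have density at least $1/2$ and to exceed every other density by at least $g$. The task is to find it.

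**Lemma 10.** *Consider approval or any positional scoring rule. If $\varepsilon\le\Delta g/12$ and $n\ge Nm^2/\varepsilon$, an algorithm for $(\varepsilon,\delta)$-Winner Determination on $n$ votes solves $\mathrm{Best}(N,g)$ with the same passes, space and error.*

*Proof.* For a set $S$ of $h$ candidates, form a block of $h(m-h)$ votes. For a scoring rule, put $S$ first and its complement last, and use every pair of cyclic shifts of the two groups. For approval, let every vote approve exactly $S$. In this block the members of $S$ have a common average loss, independent of $S$. All other candidates have average loss larger by $\Delta$.

Name the candidates $c_1,\dots,c_h,c_1',\dots,c_h'$, with one extra candidate if $m$ is odd. Replace a vector $x$ by two blocks, one for $\{c_i:x_i=1\}\cup\{c_i':x_i=0\}$ and one for $\{c_1,\dots,c_h\}$.

If coordinate $i$ has density $\rho_i$, then $c_i$ belongs to $S$ in a $(1+\rho_i)/2$ fraction of the blocks. Every candidate outside $\{c_1,\dots,c_h\}$ belongs to $S$ in at most half of them. So the candidate of the promised coordinate leads everyone else by at least $\Delta g/2\ge6\varepsilon$ in average loss.

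This uses at most $Nm^2\le\varepsilon n$ votes. Repeat every block equally often, and add at most $\varepsilon n$ arbitrary votes to reach $n$. The lead is still at least $6\varepsilon(1-\varepsilon)-\varepsilon>2\varepsilon$. That candidate is therefore the only $\varepsilon$-winner. ∎

**Theorem 11.** *For every $p$ there is $c_p>0$ with the following property. Consider approval or any positional scoring rule. Let $m\ge1/c_p$, $0<\varepsilon\le c_p\Delta$, $0<\delta\le1/3$ and $n\ge m^2\varepsilon^{-2}\log(m/\delta)/c_p$. Then $(\varepsilon,\delta)$-Winner Determination in $p$ passes needs $\Omega_p(m\log^{(2p)}(m/\delta))$ bits. In one pass it also needs $\Omega(m\log(\Delta/\varepsilon))$ bits.*

*Proof.* Take $d=h-1$ and $g$ as in Theorem 9, with the least $w$ such that $2^w\ge\max\{16,\ln(d/\delta)\}$. Then $gN\ge1$, so we can append a fixed *reference* coordinate with density in $[1-3.5g,\,1-2.5g]$.

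In case (a) of Theorem 9 we obtain an instance of $\mathrm{Best}(N,g)$ whose answer is $i$. In case (b) we obtain one whose answer is the reference, which we report as $\bot$. Lemma 10 and Theorem 9 give the first bound.

For the second bound, let $R$ be the largest power of two that is at most $\Delta/(96\varepsilon)$. We reduce from Augmented Indexing on $d\log_2R$ bits, as in the Max-sum argument of [BD15]. Alice reads her string as numbers $a_1,\dots,a_d\in\{0,\dots,R-1\}$, most significant bit first. Bob knows the bits preceding the one he wants. His question therefore has the form "is $a_i\ge y$?", with $i$ and $1\le y<R$ known to him.

Alice streams $2R$ vectors in which each coordinate $l$ has $2a_l$ ones and the reference has none. Bob streams $6R$ vectors in which coordinate $i$ has $4R$ ones, the reference has $4R+2y-1$, and the others have none. This is an instance of $\mathrm{Best}(8R,1/(8R))$, and its answer is $i$ exactly when $a_i\ge y$. By Lemma 10, the space is $\Omega(d\log R)$. ∎

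Since $\Delta\ge\mu/2$, this completes the proof of Theorem 1.

*Proof of Corollary 2.* For the upper bound, give each stream item loss $1$ when it appears and loss $0$ otherwise. If the universe has more than $\lceil2/\varepsilon\rceil$ items, consider only that many; one of them has frequency at most $\varepsilon n/2$. Apply Theorem 5 to the $m$ items under consideration, with accuracy $\varepsilon/2$ and $\mu=\max\{1/m,\varepsilon/2\}$. The bound follows because $m\log(4\mu/\varepsilon)=O(1/\varepsilon)$.

An answer to $\varepsilon$-Minimum on the stream of vetoed candidates is an $\varepsilon$-winner for veto, by the first paragraph of the proof of Lemma 4. Theorem 1 with $k=1$ and $m=\lfloor c_p/\varepsilon\rfloor$ gives the lower bound.

Finally, suppose a one-pass algorithm only estimates the smallest frequency. Taking the median of a constant number of copies reduces its failure probability to $1/20$. Use Theorem 9 with $p=1$, $\delta=1$, and the largest $d$ such that $(2d+1)\varepsilon<2g$.

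Replace each vector $x$ by $d$ items: for each $l$, use item $l$ if $x_l=0$ and a dummy item otherwise. For $y\in\{0,1\}^d$, define a continuation of the stream as follows. For each $l$, add $N$ copies of $l$ if $y_l=1$, and $N$ dummies if $y_l=0$. Then add $N$ further dummies. The total length is $(2d+1)N$, so the allowed error is less than $2gN$.

In case (a), the smallest frequency is at most $gN$ if $y_i=0$, and at least $5gN$ if $y_i=1$. A correct estimate thus reveals $y_i$. From the state reached before the continuation, compute this guess for every $y$. Output the index $l$ for which $y_l$ agrees with the guess most often.

By Markov's inequality, with probability at least $4/5$ fewer than a quarter of the guesses are wrong. Then $i$ has agreement above $3/4$, and every other index has agreement below $3/4$. So (a) holds, and Theorem 9 gives $\Omega(d\log\log d)$ bits with $d=\Theta(1/\varepsilon)$. ∎

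## 5 Conclusions and Future Work

For approval, Borda and $k$-veto in the range of Theorem 1, counting a sample is an optimal one-pass algorithm. At fixed accuracy and confidence, each further pass applies exactly two more logarithms to the memory per candidate.

Several questions remain. For $p\ge2$ we have not determined the dependence on $\mu/\varepsilon$ and $\delta$. Our constants deteriorate quickly with $p$, so the trade-off is established only for a fixed number of passes. It would also be interesting to find the exact space complexity of an arbitrary scoring vector, for which Theorem 11 supplies a lower bound.
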